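# Local and global results for the truncated Gauss-Newton method on hierarchical rank-deficient nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-deficient least squares problem with rank-deficient constraints can be posed as a hierarchy of three least squares problems. Eriksson and Gulliksson bounded the rate of the truncated Gauss-Newton method for this hierarchy by the largest of three Rayleigh quotients. They assumed that the ranks are constant and that the iterates converge.

We treat any number of levels. Locally, the ranks need only be constant along nested manifolds of critical points. If the largest quotient is less than one, the method converges locally, and this quotient is its exact root rate for almost all nearby starting points. The original bound on the ratio of consecutive errors is false in the Euclidean norm.

Our main result is global. It assumes $C^3$ residuals, constant ranks, and a nondegeneracy condition that holds for almost all data. With a step length computed from the distance already travelled, every sequence of iterates that stays in a compact subset of the domain converges, whatever the size of the quotients. For almost all initial step lengths and starting points, the limit is a strict local solution and the linear rate is known exactly. A corresponding result holds for small perturbations that destroy the rank deficiency.

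Finally, under the same assumptions, another step length rule gives $2n$-step quadratic convergence when the limit is a local solution.

## 1. Introduction

When the Jacobians of a constrained nonlinear least squares problem lose rank, the constraints may be inconsistent and the minimizers need not be isolated. Eriksson and Gulliksson [3] handled both difficulties by minimizing first the constraint residual $\|f_1\|$, then the residual $\|f_2\|$, and last the distance $\|x-x_c\|$ to a given center. Linearizing all three levels at once gives their truncated Gauss-Newton method.

Their main result [3, Theorem 3.2] assumes that the ranks are constant near the solution $\hat x$ and that $x_k\to\hat x$. It asserts that

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\hat x\|}{\|x_k-\hat x\|}\le\mathcal K,\tag{1}$$

where $\mathcal K$ is the largest of three Rayleigh quotients. Global convergence and the almost rank-deficient case were left as future work.

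The obstacle to a global result is that the levels disturb each other. A step at one level can undo the progress at later levels, and a straight step at a later level violates the earlier ones. We overcome this with a Lipschitz merit function that decreases at least as fast as the iterates move. The method never evaluates this function.

Our results hold for any number $L$ of levels.

- **The local rate.** Let the ranks be constant along nested manifolds of critical points. If $\mathcal K<1$, the method converges locally, and $\mathcal K$ is the exact root rate for almost all nearby starting points. If $\mathcal K>1$, almost all of them are repelled (Theorem 3.2). In the Euclidean norm, the left side of (1) can be arbitrarily large while $\mathcal K$ is arbitrarily small (Section 6).
- **Global convergence.** Let the problem be $C^3$, nondegenerate and of constant rank. With the step lengths (17), iterates that stay in a compact subset of the domain converge to a critical point. For almost all initial step lengths and starting points, the limit is a strict local solution, approached at an explicit linear rate (Theorem 4.2). Nondegeneracy holds for almost all data, and Lemma 4.3 gives conditions for compactness. Theorem 4.3 covers small $C^2$ perturbations of such problems.
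- **Quadratic convergence.** Under the assumptions of the preceding item, a second choice of step lengths also converges. It does so $2n$-step quadratically if the limit is a local solution, for any value of $\mathcal K$ (Theorem 5.2).

For unconstrained minimum norm problems see [4] and the relaxed method of [12]. Zeng [17] analyzed a single truncated level near a manifold of zeros, under a rank condition of the kind we use locally. Hierarchies with many levels are common in robotics, where our recursion (3) is the task priority formula [14]. Task convergence and stability for the associated differential equation are studied in [2] and [1].

The closest global result we know is due to Pfeiffer and Kheddar [13], who apply a filter SQP method to one level after another. Here all levels move in every iteration, with one scalar step length and no filter or penalty parameter. We have not found the merit function or the global theorems below in the literature. Borrowed techniques are credited where they are used.

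### 1.1. Outline of the paper

Section 2 introduces the problem, the search direction and two assumptions on the ranks. The local analysis is in Section 3. In Section 4 we construct the merit function and prove the global results. Section 5 shows how the step lengths can remove the linear rate. Section 6 contains the counterexample to (1), and we close with some open questions.

## 2. Formulating the problem

### 2.1. The hierarchy and the search direction

Let $D\subset\mathbb R^n$ be open and let $f_i:D\to\mathbb R^{m_i}$, $i=1,\dots,L$, be of class $C^3$. Section 3 needs only $C^2$. Norms are Euclidean unless stated otherwise. Put

$$F_i=\tfrac12\|f_i\|^2,\qquad J_i=\partial f_i/\partial x,\qquad N_0=\mathbb R^n,\qquad N_i(x)=\bigcap_{j\le i}\mathcal N(J_j(x)).$$

We consider

$$\operatorname*{lexmin}_{x\in D}\ (F_1(x),\dots,F_L(x)).\tag{2}$$

Local and strict local solutions refer to the lexicographic order. The problem in [3] has $L=3$ and $f_3=x-x_c$.

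Fix positive integers $d_1,\dots,d_L$ with sum $n$, and let $r_i=d_1+\dots+d_i$. A level with $d_i=0$ would contribute nothing to the direction and is left out. Let $M_i^\dagger$ denote the pseudoinverse of the best rank $d_i$ approximation of $M_i$. Starting from $P_0=I$ and $\bar p_0=0$, define

$$\begin{aligned}M_i&=J_iP_{i-1},&p_i&=-M_i^\dagger(f_i+J_i\bar p_{i-1}),\\ P_i&=P_{i-1}-M_i^\dagger M_i,&\bar p_i&=\bar p_{i-1}+p_i.\end{aligned}\tag{3}$$

The search direction is $p=\bar p_L$, and the iteration is

$$x_{k+1}=x_k+\alpha_kp(x_k).\tag{4}$$

The $P_i$ are orthogonal projections, and $p_i\in\mathcal R(P_{i-1}-P_i)$. The direction is a smooth function of the residuals and Jacobians as long as, for each $i$, the $d_i$th singular value of $M_i$ exceeds the next one (taken as zero if there is none).

If no nonzero singular value is discarded, then $P_i$ projects onto $N_i$ and $p$ solves the linearization of (2). With $\alpha_k=1$ we then have the method of [3].

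### 2.2. Assumptions on the ranks

The local results use the following condition at a point $\hat x$.

**Assumption 1.** There are $C^1$ submanifolds $\mathcal M_1\supset\dots\supset\mathcal M_L=\{\hat x\}$ of an open neighbourhood $\mathcal M_0$ of $\hat x$, with $\dim\mathcal M_i=n-r_i$, such that

$$T_x\mathcal M_i=N_i(x)\quad\text{and}\quad\nabla F_i(x)\perp N_{i-1}(x)\qquad(x\in\mathcal M_i,\ 1\le i\le L).$$

The global results use the constant rank condition of [3].

**Assumption 2.** We have $\dim N_i(x)=n-r_i$ for all $x\in D$ and all $i$.

Under Assumption 2 we have $M_i^\dagger=M_i^+$, and we define

$$Q_i=M_iM_i^+,\qquad g_i=Q_if_i.$$

A point is *critical* if all $g_i$ vanish, that is, if $\nabla F_i\perp N_{i-1}$ for all $i$. The next lemma is a form of the constant rank theorem. For two levels compare [7] and [3, Lemma 5.1].

**Lemma 2.1.** *Under Assumption 2, every point lies in a $C^3$ chart $y=(y_1,\dots,y_L)$, $y_i\in\mathbb R^{d_i}$, in which $f_i$ depends only on $y_1,\dots,y_i$ and $E_i=\partial f_i/\partial y_i$ has full column rank. Moreover, $Q_i=E_iE_i^+$, and $p$ is the unique solution of*

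$$Q_iJ_ip=-g_i,\qquad i=1,\dots,L.\tag{5}$$

*Proof.* At the given point, select $d_1$ components of $f_1$, then $d_2$ components of $f_2$, and so on, so that the first $r_i$ selected gradients form a basis of $N_i^\perp$. Let $y_i$ consist of the components selected from $f_i$. Then $y$ is a chart, which we restrict to a box.

By Assumption 2, the gradients of $y_1,\dots,y_i$ span $N_i^\perp$ throughout the chart. Hence $f_i$ depends only on these variables. The matrix $E_i$ contains an identity submatrix of order $d_i$, and $\mathcal R(M_i)=J_iN_{i-1}=\mathcal R(E_i)$.

We have $J_ip_j=0$ for $j>i$, and $J_ip_i=-Q_i(f_i+J_i\bar p_{i-1})$. This gives (5). If a vector $v$ has components $v_j=(Dy_j)v$ in the chart, then

$$Q_iJ_iv=E_iv_i+\sum_{j<i}Q_i\frac{\partial f_i}{\partial y_j}v_j.\tag{6}$$

This triangular system determines $v$. ∎

Thus the critical points are the zeros of $p$. At each of them Assumption 1 holds, with $\mathcal M_i=\{y_1=\hat y_1,\dots,y_i=\hat y_i\}$.

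Assumption 1 is strictly weaker. It holds for $f_1(s,t)=(s,st)$ and $f_2=x-x_c$ with $\mathcal M_1=\{s=0\}$, although $J_1$ has rank one on this line and rank two elsewhere.

## 3. Local convergence

### 3.1. The derivative of the search direction

Let Assumption 1 hold. Choose multipliers $\mu_{ij}$ such that the Lagrange function

$$\mathcal L_i=F_i+\sum_{j<i}\mu_{ij}^Tf_j$$

has zero gradient at $\hat x$. They exist because $\nabla F_i(\hat x)\perp N_{i-1}(\hat x)$. Let the columns of $U_i$ be an orthonormal basis of $S_i=N_{i-1}(\hat x)\cap N_i(\hat x)^\perp$, and put

$$G_i=U_i^TJ_i^TJ_iU_i,\qquad R_i=U_i^T\nabla^2\mathcal L_iU_i,$$

evaluated at $\hat x$. The matrix $G_i$ is positive definite.

**Theorem 3.1.** *Under Assumption 1, $p$ is $C^1$ near $\hat x$ and $p(\hat x)=0$. In the basis $[U_1,\dots,U_L]$, the matrix $A=-Dp(\hat x)$ is block lower triangular with diagonal blocks $G_i^{-1}R_i$. In particular, its eigenvalues are real.*

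*Proof.* Let $x\in\mathcal M_j$. By induction on $i\le j$, the matrix $M_i$ has rank exactly $d_i$ and $P_i$ projects onto $N_i(x)$. Since $M_i^Tf_i=P_{i-1}\nabla F_i=0$, we also get $p_1=\dots=p_j=0$ at $x$. Taking $x=\hat x$ proves the first assertion.

Since $p_i$ vanishes on $\mathcal M_i$, its derivative $Dp_i(\hat x)$ vanishes on $N_i(\hat x)=S_{i+1}\oplus\dots\oplus S_L$. Differentiating $p_i=(P_{i-1}-P_i)p_i$ at $\hat x$ shows that the range of $Dp_i(\hat x)$ lies in $S_i$. This proves the triangular form.

On $\mathcal M_{i-1}$ we have $\bar p_{i-1}=0$ and $P_{i-1}J_j^T=0$ for $j<i$. The identity $M_i^\dagger=M_i^\dagger M_i^{\dagger T}M_i^T$ therefore gives

$$p_i=-M_i^\dagger M_i^{\dagger T}P_{i-1}\nabla F_i=-M_i^\dagger M_i^{\dagger T}\nabla\mathcal L_i$$

on $\mathcal M_{i-1}$ near $\hat x$. Differentiate along this manifold and use $\nabla\mathcal L_i(\hat x)=0$ to obtain

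$$Dp_i(\hat x)v=-U_iG_i^{-1}U_i^T\nabla^2\mathcal L_i\,v,\qquad v\in N_{i-1}(\hat x).\tag{7}$$

This identifies the diagonal blocks. Each is similar to the symmetric matrix $G_i^{-1/2}R_iG_i^{-1/2}$. ∎

It follows that the spectral radius of $I-\alpha A$ is

$$\mathcal K(\alpha)=\max_{1\le i\le L}\ \max_{0\ne v\in S_i}\left|1-\alpha\,\frac{v^T\nabla^2\mathcal L_i\,v}{v^TJ_i^TJ_iv}\right|.\tag{8}$$

For the problem in [3], the $S_i$ are the three subspaces used there, and $\mathcal K(1)$ is the constant $\mathcal K$ in (1).

### 3.2. The exact convergence rate

The next lemma combines Ostrowski's theorem [11] with the cone argument of stable manifold theory [8]. We include the proof because our iteration maps need not be invertible.

**Lemma 3.1.** *Let $T$ be $C^1$ near a fixed point $\hat x$, and let $\varrho$ be the spectral radius of $B=DT(\hat x)$. Put $x_{k+1}=T(x_k)$ and $e_k=x_k-\hat x$. There is a neighbourhood $\mathcal U$ of $\hat x$ with the following properties.*

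*(a) If $\varrho<1$, then $\limsup\|e_k\|^{1/k}\le\varrho$ for all $x_0\in\mathcal U$, and $\lim\|e_k\|^{1/k}=\varrho$ for almost all $x_0\in\mathcal U$.*

*(b) If $\varrho>1$, the points whose orbits stay in $\mathcal U$ form a null set.*

*Proof.* For each $\varepsilon>0$ there is a norm in which $T$ has Lipschitz constant at most $\varrho+\varepsilon$ near $\hat x$. This gives the upper bound in (a), and arbitrarily small invariant neighbourhoods in that case. For the remaining claims we may assume $\varrho>0$.

Split $\mathbb R^n=Y'\oplus Y''$ into invariant subspaces of $B$, where $Y'$ belongs to the eigenvalues of modulus $\varrho$. Choose $0<\varrho_1<\varrho_2<\varrho$, with $\varrho_1$ above the spectral radius on $Y''$ and with $\varrho_2>1$ in case (b). Use adapted norms on the two subspaces and put $|d|=\max(|d'|,|d''|)$.

For $x,z$ in a small bounded neighbourhood $\mathcal U$, invariant in case (a), the differences $d=x-z$ and $d_+=T(x)-T(z)$ satisfy

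$$|d_+''|\le\varrho_1|d|,\qquad |d_+'|\ge\varrho_2|d'|\quad\text{if }|d'|\ge|d''|.\tag{9}$$

So a difference in the cone $|d'|>|d''|$ stays in the cone and grows by at least the factor $\varrho_2$ per step.

In case (b), two orbits that stay in $\mathcal U$ cannot have their difference in the cone. Their starting points thus lie on a Lipschitz graph over a subset of $Y''$, which is a null set.

In case (a), consider the starting points for which $e_k$ never enters the cone. By (9) they have $e_k=O(\varrho_1^k)$. No two of them can differ by a vector in the cone, so they too form a null set. For every other starting point, $e_k$ is eventually in the cone, and then $e_{k+1}'=Be_k'+o(|e_k'|)$. For each $\varepsilon>0$ there is a norm on $Y'$ with $|Bv|\ge(\varrho-\varepsilon)|v|$. Hence $\liminf\|e_k\|^{1/k}\ge\varrho$. ∎

**Theorem 3.2.** *Let Assumption 1 hold and use (4) with a constant step length $\alpha>0$.*

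*If $\mathcal K(\alpha)<1$, the iterates converge to $\hat x$ from every nearby starting point, and $\limsup\|x_k-\hat x\|^{1/k}\le\mathcal K(\alpha)$. For almost every such point,*

$$\lim_{k\to\infty}\|x_k-\hat x\|^{1/k}=\mathcal K(\alpha).$$

*If $\mathcal K(\alpha)>1$, there is a neighbourhood of $\hat x$ that almost every orbit starting in it leaves.*

*Proof.* Apply Lemma 3.1 to $T_\alpha(x)=x+\alpha p(x)$ and use (8). ∎

## 4. Global convergence

Assumption 2 is in force throughout this section.

### 4.1. Nondegenerate problems

We call the problem *nondegenerate* if, for each $i$, the matrix $\partial^2F_i/\partial y_i^2$ is nonsingular wherever $g_1=\dots=g_i=0$. Formula (12) below shows that this does not depend on the chart.

At a critical point, $\mathcal L_i-F_i$ is constant on $\mathcal M_{i-1}$ and $\nabla\mathcal L_i=0$. Hence $R_i$ is congruent to $\partial^2F_i/\partial y_i^2$. For a nondegenerate problem, $A$ is therefore nonsingular and the critical points are isolated.

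If all eigenvalues of $A$ are positive, then $\hat x$ is a strict local solution. Indeed, for a nearby point $x\neq\hat x$, let $i$ be the first index with $y_i\ne\hat y_i$. The earlier objectives are unchanged and $F_i$ is larger. If instead some eigenvalue is negative, a change of the corresponding $y_i$ alone shows that $\hat x$ is not a local solution.

**Lemma 4.1.** *For almost all data $b=(b_1,\dots,b_L)$, the problem with residuals $f_i-b_i$ is nondegenerate.*

*Proof.* The shift does not change the Jacobians, so the same charts can be used. Fix a chart and a level $i$, and put

$$\Gamma(y_1,\dots,y_i,b)=\big(E_j^T(f_j-b_j)\big)_{j\le i}\in\mathbb R^{r_i}.$$

Its derivative with respect to $b$ is onto. Thus $\Gamma^{-1}(0)$ is a $C^2$ manifold of the same dimension as the space of data.

By Sard's theorem, almost every $b$ is a regular value of the projection of this manifold onto that space. For such $b$, the matrix $\partial\Gamma/\partial(y_1,\dots,y_i)$ is nonsingular at every zero of $\Gamma$. This matrix is block triangular, and its diagonal blocks are the matrices $\partial^2F_j/\partial y_j^2$ of the shifted problem. Countably many charts cover $D$, which completes the proof. ∎

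### 4.2. A merit function

For a compact set $X\subset D$, let $X'\subset D$ be the set of points within a fixed small distance $\omega>0$ of $X$. We allow the direction to be perturbed, since this is needed in Section 4.5.

**Lemma 4.2.** *Let the problem be nondegenerate. There are $\eta_0>0$ and $\bar\alpha\in(0,1]$ with the following property. For every $C^1$ vector field $q$ with $\|q-p\|_{C^1(X')}\le\eta_0$, there is a bounded function $V$ on $X'$, Lipschitz on $X$, such that*

$$V(x+\alpha q(x))\le V(x)-\alpha\|q(x)\|\qquad(x\in X,\ 0<\alpha\le\bar\alpha).\tag{10}$$

*Proof.* Let $\eta=\|q-p\|_{C^1(X')}\le1$. We cover $X'$ by finitely many charts. All constants below depend only on the problem and on $X'$. Dots denote derivatives along $\dot x=q(x)$. Put

$$u_i=-Q_iJ_iq,\qquad\sigma_i=\sum_{j\le i}\|u_j\|,\qquad\sigma=\sigma_L,\qquad\delta_i=\sigma_{i-1}+\eta\sigma,$$

with $\sigma_0=0$. By (5), the function $u_i-g_i$ and its derivative are $O(\eta)$. By (6) and induction on $i$,

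$$\dot y_i=-E_i^+u_i+O(\sigma_{i-1}),\tag{11}$$

and $\|q\|$ and $\sigma$ are bounded by constant multiples of each other.

*Step 1: a symmetric matrix for each level.* Define the $C^1$ matrix function $H_i=Q_i(Dg_i)M_i^+$. The vector $M_i^+w$ lies in $N_{i-1}$ and has $y_i$-component $E_i^+w$. Therefore $H_i=Q_i(\partial g_i/\partial y_i)E_i^+$. Differentiating $E_i^Tg_i=E_i^Tf_i$ with respect to $y_i$ gives

$$H_i=E_i^{+T}\Big(E_i^TE_i+\sum_l(f_i-g_i)_l\,\frac{\partial^2(f_i)_l}{\partial y_i^2}\Big)E_i^+.\tag{12}$$

So $H_i$ is symmetric, has its range in $\mathcal R(Q_i)$, and depends only on $y_1,\dots,y_i$. Where $g_i=0$, the middle factor equals $\partial^2F_i/\partial y_i^2$.

From (11) we obtain

$$\begin{aligned}\dot F_i&=-g_i^Tu_i+O(\sigma_{i-1})=-\|u_i\|^2+O(\delta_i),\\ Q_i\dot u_i&=Q_i\dot g_i+O(\eta\sigma)=-H_iu_i+O(\delta_i),\\ \dot H_i&=O(\sigma_i).\end{aligned}\tag{13}$$

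*Step 2: a correction of $F_i$.* The decrease of $F_i$ is only quadratic in $u_i$, so it cannot absorb the first order disturbance that level $i$ causes at later levels. We therefore introduce

$$W_i=\frac{u_i^TH_iu_i}{\|u_i\|},$$

with $W_i=0$ where $u_i=0$. The function $(u,H)\mapsto u^THu/\|u\|$ is Lipschitz on bounded sets. At $(u_i,H_i)$ its gradient with respect to $u$ is

$$\frac{2H_iu_i}{\|u_i\|}-\frac{(u_i^TH_iu_i)\,u_i}{\|u_i\|^3},$$

which is bounded and lies in $\mathcal R(Q_i)$. Thus (13) and the Cauchy-Schwarz inequality give

$$\begin{aligned}\dot W_i&=-\frac{2\|H_iu_i\|^2}{\|u_i\|}+\frac{(u_i^TH_iu_i)^2}{\|u_i\|^3}+O(\delta_i+\|u_i\|\sigma_i)\\&\le-\frac{\|H_iu_i\|^2}{\|u_i\|}+C(\|u_i\|^2+\delta_i).\end{aligned}$$

On the set of times where $u_i=0$ we have $\dot W_i=0$ almost everywhere. The inequality therefore holds for almost all times, if the quotient is read as zero there. For a large constant $\beta$, the function $V_i=W_i+\beta F_i$ satisfies

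$$\dot V_i\le-\frac{\|H_iu_i\|^2}{\|u_i\|}-\|u_i\|^2+C\delta_i.$$

By nondegeneracy and compactness, there is $c\in(0,1]$ such that at every point of $X'$ at least one of the following holds:

- $\|H_iw\|\ge c\|w\|$ for all $w\in\mathcal R(Q_i)$;
- $\|g_1\|+\dots+\|g_i\|\ge2c$.

In the second case $\sigma_i\ge c$ for small $\eta$, and so $c\|u_i\|\le\|u_i\|^2+C\sigma_{i-1}$. In both cases we obtain

$$\dot V_i\le-c^2\|u_i\|+C_*\delta_i,\tag{14}$$

where $c$ and $C_*$ can be taken common to all levels.

*Step 3: combining the levels.* As is usual for cascades, we give large weights to the early levels. Let $w_L=1$ and $w_i=1+C_*c^{-2}\sum_{j>i}w_j$. Then

$$\sum_iw_i\dot V_i\le-c^2\sigma+C_*\eta\sigma\sum_iw_i\le-\tfrac12c^2\sigma$$

when $\eta\le\eta_0$ and $\eta_0$ is small. A suitable multiple $V$ of $\sum w_iV_i$ therefore satisfies $\dot V\le-4\|q\|$. The function $V$ is bounded, and it is uniformly Lipschitz on the balls of radius $\omega$ centered in $X$. Hence it is Lipschitz on $X$.

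*Step 4: finite steps.* Let $\xi(t)$ be the trajectory starting at $x\in X$. If $\bar\alpha$ is small and $t\le\alpha\le\bar\alpha$, then $\xi(t)$ and $x+\alpha q(x)$ lie in the ball of radius $\omega$ about $x$. Since $q$ is Lipschitz there,

$$\tfrac12\|q(x)\|\le\|q(\xi(t))\|\le2\|q(x)\|,\qquad\|\xi(\alpha)-x-\alpha q(x)\|\le C\alpha^2\|q(x)\|.\tag{15}$$

Consequently $V(x+\alpha q(x))\le V(x)-2\alpha\|q(x)\|+C\alpha^2\|q(x)\|$. Decreasing $\bar\alpha$ gives (10). ∎

The set $Z$ of critical points in $X$ is finite. If it is nonempty, the nonsingularity of $Dp$ on $Z$ and compactness give

$$\operatorname{dist}(x,Z)\le C\|p(x)\|,\qquad x\in X.\tag{16}$$

**Theorem 4.1.** *Let Assumption 2 hold and let the problem be nondegenerate. Suppose that the iterates (4) stay in a compact set $X\subset D$, that $0<\alpha_k\le\bar\alpha$, and that $\sum\alpha_k=\infty$. Then the path has length at most $C$, and $x_k$ converges to a critical point.*

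*If also $\alpha_k\ge\alpha_{\min}>0$, then for $0<\varepsilon<1$ at most $C\alpha_{\min}^{-1}\log(2/\varepsilon)$ iterates have $\|p(x_k)\|>\varepsilon$. The constants $\bar\alpha$ and $C$ depend only on the problem and on $X$.*

*Proof.* Summing (10) with $q=p$ bounds $\sum\alpha_k\|p(x_k)\|$. So $x_k$ converges, and the limit is a zero of $p$ because $\sum\alpha_k=\infty$.

By (16), $\operatorname{dist}(V(x),V(Z))\le C\|p(x)\|$ on $X$. A dyadic subdivision covers $V(X)$ by $O(\log(2/\varepsilon))$ intervals $I$ with

$$|I|\le\max\{\varepsilon,\operatorname{dist}(I,V(Z))\}.$$

If $V(x_k)\in I$ and $\|p(x_k)\|>\varepsilon$, the next step lowers $V$ by at least $\alpha_{\min}|I|/C$. Since $V(x_k)$ never increases, each interval accounts for at most $1+C/\alpha_{\min}$ such iterates. ∎

### 4.3. A step length rule

The threshold $\bar\alpha$ is not known in practice. We therefore choose any $a,\Delta>0$ and put

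$$\alpha_k=\frac{a}{1+\lfloor\ell_k/\Delta\rfloor},\qquad\ell_k=\sum_{j<k}\|x_{j+1}-x_j\|.\tag{17}$$

Damping by accumulated step sizes is familiar from adaptive gradient methods [16]. If $a=1$ and $x_0$ is close to a solution with $\mathcal K(1)<1$, the path is shorter than $\Delta$, and (17) gives the undamped method of [3].

The following is our main result. The measure argument in part (b) follows [9] and [10].

**Theorem 4.2.** *Let Assumption 2 hold, let the problem be nondegenerate, and use (4) with (17). Consider the starting points whose iterates stay in some compact subset of $D$.*

*(a) For all $a,\Delta>0$ and every such starting point, the path has finite length, $\alpha_k$ is eventually equal to a constant $\alpha_\infty>0$, and $x_k$ converges to a critical point $\hat x$.*

*(b) For all $a$ outside a countable set, all $\Delta>0$, and almost every such starting point, $\hat x$ is a strict local solution and*

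$$\lim_{k\to\infty}\|x_k-\hat x\|^{1/k}=\mathcal K(\alpha_\infty)<1.$$

*Proof.* (a) If $\ell_k\to\infty$, then eventually $\alpha_k\le\bar\alpha$. By (10) the rest of the path has finite length, a contradiction. So $\ell_k$ is bounded and nondecreasing. It follows that $x_k$ converges, that $\alpha_k$ is eventually constant, and that $p(x_k)\to0$.

(b) Call $\alpha>0$ exceptional if $\mathcal K(\alpha)=1$ at some critical point, or if $\det(I+\alpha Dp(x))=0$ on a set of positive measure.

There are countably many critical points, and their eigenvalues are nonzero. So the first condition holds for only countably many $\alpha$. The same is true of the second, because each $x$ makes the determinant vanish for at most $n$ values of $\alpha$. We exclude the countably many $a$ for which some $a/m$, $m=1,2,\dots$, is exceptional.

Each map $T_{a/m}$ is now a local diffeomorphism outside a closed null set. Preimages of null sets under it are therefore null.

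For each critical point and each $m$, Lemma 3.1 gives a null set. It consists of the nearby points with the wrong rate if $\mathcal K(a/m)<1$, and of the points whose orbits stay nearby if $\mathcal K(a/m)>1$. Discard the preimages of all these sets under all finite compositions of the maps $T_{a/m}$. This removes a countable union of null sets.

For the remaining starting points, part (a) and Lemma 3.1 give $\mathcal K(\alpha_\infty)<1$ and the stated rate. All eigenvalues of $A$ are then positive, so $\hat x$ is a strict local solution. ∎

### 4.4. Bounded iterates

We give two conditions under which nothing has to be assumed about the iterates. The second says that each level is coercive apart from its redundant directions. It allows the unbounded solution sets that occur in minimum norm problems.

**Lemma 4.3.** *Let Assumption 2 hold, let the problem be nondegenerate, and assume one of the following.*

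*(i) The set $X_0=\{x\in D:F_1(x)\le\gamma\}$ is compact, and $g_1\ne0$ where $F_1=\gamma$.*

*(ii) The set $X_0$ is bounded, $D=\mathbb R^n$, and all $J_i$ and $M_i^+$ are bounded on $\mathbb R^n$. For every $i$ and $\theta$, some compact set meets every connected component of every level set of $(f_1,\dots,f_i)$ on which $\|f_1\|,\dots,\|f_i\|\le\theta$.*

*Then there is $a_0>0$ such that all sequences (4) with $x_0\in X_0$ and $0<\alpha_k\le a_0$ stay in one compact subset of $D$.*

*Proof.* (i) For small $\alpha$ we have $F_1(x+\alpha p)\le F_1(x)-\alpha\|g_1\|^2+C\alpha^2$ on $X_0$. Moreover, $\|g_1\|$ is bounded away from zero where $F_1$ is close to $\gamma$. Hence $X_0$ is invariant.

(ii) Use the notation of Lemma 4.2 with $q=p$, so that $u_i=g_i$. By (5) and (6), the velocities $\dot y_1,\dots,\dot y_i$ depend only on $y_1,\dots,y_i$. The same is true of $V_i$ and $\sigma_i$. Both sides of (14) are therefore constant on the components in the hypothesis, and (14) extends from a compact set to all components that meet it.

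Thus, given $\theta_1,\dots,\theta_i$, we can choose $V_i$ and constants $c_i,C_i>0$, depending only on these numbers, such that

$$|V_i|\le C_i,\qquad\dot V_i\le-c_i\|g_i\|+C_i\sigma_{i-1}$$

on the set where $\|f_j\|\le\theta_j+1$ for $j\le i$.

Also $\dot f_i=-g_i+(I-Q_i)J_i\bar p_{i-1}$. By (3) and the global bounds, $\|f_i\|$ grows at a rate at most $C_0\sigma_{i-1}$, with a global constant $C_0$. Starting from $\Lambda_0=0$, define in turn

$$\theta_i=\sup_{X_0}\|f_i\|+C_0\Lambda_{i-1}+1,\qquad\Lambda_i=\Lambda_{i-1}+\frac{2C_i+C_i\Lambda_{i-1}+1}{c_i}.$$

The set $X=\{x:\|f_i\|\le\theta_i\text{ for all }i\}$ is compact, by the hypothesis for $i=L$.

Regard each step as an arc of the flow of duration $\alpha_k$, followed by a jump to $x_{k+1}$. Let $I_i(N)$ be the integral of $\sigma_i$ over the first $N$ arcs. We show by induction that $x_N\in X$ and $I_L(N)\le\Lambda_L$. This is clear for $N=0$.

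Suppose that it holds up to $N-1$. If $a_0$ is small, depending only on $X$ and the constants above, then the first $N$ arcs and their jumps stay where $\|f_i\|\le\theta_i+1$, and $I_L(N)\le\Lambda_L+1$. By (15), the jumps have total length at most $Ca_0(\Lambda_L+1)$. For small $a_0$ they therefore change each $V_i$ and each $\|f_i\|$ by at most one in total.

Integrating the two differential inequalities, successively for $i=1,\dots,L$, gives $\|f_i(x_N)\|\le\theta_i$ and $I_i(N)\le\Lambda_i$. ∎

In either case Theorem 4.2 applies to every $x_0\in X_0$ as soon as $a\le a_0$.

### 4.5. Almost rank-deficient problems

Now let $\tilde f_i$ be $C^2$ functions close to the $f_i$. Their Jacobians may have any rank. Let $\tilde p$ be the direction (3) for the $\tilde f_i$, computed with the same numbers $d_i$.

**Theorem 4.3.** *Let the unperturbed problem be nondegenerate and satisfy Assumption 2. Let $X\subset D$ be compact, and let $\eta=\max_i\|\tilde f_i-f_i\|_{C^2(X')}$ be sufficiently small.*

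*Then every sequence in $X$ generated by $\tilde p$ and (17) has finite length and an eventually constant step length $\alpha_\infty$. It converges to a zero $\tilde x$ of $\tilde p$, within distance $C\eta$ of a critical point $\hat x$ of the unperturbed problem.*

*For $a$ outside a countable set and almost all starting points of such sequences, $\hat x$ is a strict local solution of the unperturbed problem, and*

$$\lim_{k\to\infty}\|x_k-\tilde x\|^{1/k}=\tilde{\mathcal K}<1,\qquad|\tilde{\mathcal K}-\mathcal K(\alpha_\infty)|\le C\alpha_\infty\eta^{1/L}.$$

*Proof.* The gaps in the singular values persist, so $\|\tilde p-p\|_{C^1(X')}\le C\eta$. Lemma 4.2 applies with $q=\tilde p$, and convergence follows as in Theorem 4.2(a).

Any zero $\tilde x\in X$ of $\tilde p$ has $\|p(\tilde x)\|\le C\eta$. For small $\eta$ this forces $Z\ne\emptyset$, and (16) gives $\hat x$. Since $p$ is $C^2$, the matrix $\tilde A=-D\tilde p(\tilde x)$ equals $A+O(\eta)$.

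By Theorem 3.1, $A$ is block triangular with $L$ diagonalizable diagonal blocks. A finite Neumann series gives

$$\|(z-A)^{-1}\|\le C\max(\delta^{-1},\delta^{-L}),\qquad\delta=\operatorname{dist}(z,\operatorname{spec}A).$$

Every eigenvalue of $A+t(\tilde A-A)$, $0\le t\le1$, is thus within $C\eta^{1/L}$ of $\operatorname{spec}A$. By continuity in $t$, the two spectra are within Hausdorff distance $C\eta^{1/L}$.

In particular, $\tilde A$ has no eigenvalue on the imaginary axis. So the zeros of $\tilde p$ in $X$ are isolated, and each eigenvalue $\lambda$ satisfies $|1-\alpha\lambda|=1$ for at most one $\alpha>0$. The proof of Theorem 4.2(b) now applies, with $\tilde{\mathcal K}$ the spectral radius of $I-\alpha_\infty\tilde A$. Finally, $\tilde{\mathcal K}<1$ puts $\operatorname{spec}\tilde A$, and hence $\operatorname{spec}A$, in the open right half-plane. ∎

## 5. Removing the linear rate

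Since the eigenvalues of $A$ are real, their reciprocals can serve as step lengths when they are positive. We find suitable values from the computed directions alone. The idea comes from vector extrapolation [15] and from Ritz step lengths for gradient methods [5], [6]. Theorem 3.1 makes it available for our nonsymmetric matrix $A$.

A *cycle* from a point $z_0$ with $\delta=\|p(z_0)\|>0$ consists of $2n$ steps. First take $n$ full steps $z_{j+1}=z_j+p(z_j)$. For $\tau\in[0,\infty)^n$, define coefficients $c_j(\tau)$ by

$$\prod_{j=1}^n(1-\tau_j+\tau_jt)=\sum_{j=0}^nc_j(\tau)t^j,$$

and choose $\tau$ to minimize the coercive function

$$\Big\|\sum_{j=0}^nc_j(\tau)p(z_j)\Big\|+\delta^2\|\tau\|.\tag{18}$$

Then take $n$ further steps (4) with step lengths $\tau_1,\dots,\tau_n$. The minimization of (18) is nonconvex, but it needs no further residuals or Jacobians.

**Theorem 5.1.** *Let Assumption 1 hold with $C^3$ residuals, and let all eigenvalues of $A$ be positive. For $z_0\ne\hat x$ close to $\hat x$, all points of the cycle are within $C\|z_0-\hat x\|$ of $\hat x$, and*

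$$\|z_{2n}-\hat x\|\le C\|z_0-\hat x\|^2.$$

*Proof.* Put $e=z_0-\hat x$ and $B=I-A$. Since $A$ is nonsingular, $\delta$ and $\|e\|$ are comparable. For $j\le n$,

$$z_j-\hat x=B^je+O(\delta^2),\qquad p(z_j)=-AB^je+O(\delta^2).$$

Let $\Pi_\tau=\prod_j(I-\tau_jA)=\sum_jc_j(\tau)B^j$. Uniformly for bounded $\tau$,

$$\sum_jc_j(\tau)p(z_j)=-A\Pi_\tau e+O(\delta^2).$$

The reciprocals of the eigenvalues of $A$ form an admissible $\tau$, for which $\Pi_\tau=0$ by the Cayley-Hamilton theorem. The minimum of (18) is therefore $O(\delta^2)$.

It follows first that the minimizer $\tau$ is bounded, and then that $\Pi_\tau e=O(\delta^2)$. The bound on the intermediate points follows from that on $\tau$. Finally,

$$z_{2n}-\hat x=\Pi_\tau B^ne+O(\delta^2)=B^n\Pi_\tau e+O(\delta^2)=O(\delta^2).\qquad∎$$

To use cycles globally, keep a counter $j$, initially zero, and stop if $p=0$. Whenever no cycle is running, proceed as follows.

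1. If $\|p(x_k)\|\le4^{-j}$, run a cycle, but break it off before any step longer than $2^{-j}$. Then increase $j$ by one.
2. Otherwise take one step with (17), where $\ell_k$ counts all steps taken so far.

**Theorem 5.2.** *Let Assumption 2 hold and let the problem be nondegenerate. If the iterates of this method stay in a compact subset of $D$, they converge to a critical point $\hat x$ or stop at one. If they do not stop and $\hat x$ is a local solution, the method eventually performs only complete cycles, and the convergence is $2n$-step quadratic.*

*Proof.* Assume that the method does not stop. The steps in cycles have total length at most $2n\sum_j2^{-j}$, so they raise the Lipschitz function $V$ by a finite total amount.

If $\ell_k\to\infty$, all late steps outside cycles have $\alpha_k\le\bar\alpha$. By (10) their total length is finite, a contradiction. Hence $x_k$ converges, and the step length (17) is eventually constant.

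If there were only finitely many cycles, we would have $p(x_k)\to0$, which would start another one. So there are infinitely many, and $p(\hat x)=0$.

If $\hat x$ is a local solution, the eigenvalues of $A$ are positive by Section 4.1. For large $j$, Theorem 5.1 bounds the steps of cycle $j$ by $C4^{-j}\le2^{-j}$, so the cycle is completed. It ends with $\|p\|\le C16^{-j}\le4^{-j-1}$, and the next cycle starts at once. ∎

## 6. A constructed problem

We show that the root rate in Theorem 3.2 cannot be replaced by the ratio (1) in the Euclidean norm. Let $0<\kappa<1$, $\nu>0$ and $x=(s,t,v,w)$. Take $x_c=0$ and

$$f_1=\big(s,\ 1+\tfrac12\kappa s^2\big),\qquad f_2=\big(t,\ v,\ 1-\tfrac12\kappa t^2-\nu st\big).$$

Everywhere $J_1$ has rank one and $[J_1;J_2]$ has rank three, so the assumptions of [3] hold. The solution is $\hat x=0$. The three Rayleigh quotients are $\kappa$, $\kappa$ and $0$, so $\mathcal K=\kappa$.

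A full step sets $v=w=0$. In the invariant $(s,t)$-plane it acts as

$$x_{k+1}=Bx_k+O(\|x_k\|^2),\qquad B=\begin{bmatrix}-\kappa&0\\ \nu&\kappa\end{bmatrix},\qquad B^2=\kappa^2I.$$

Start from $x_0=(\varepsilon,0,0,0)$ with $\varepsilon>0$ small. Since $x_{k+2}=\kappa^2x_k+O(\|x_k\|^2)$, we have $\|x_{2j}\|\le\varepsilon(\kappa^2+C\varepsilon)^j$. The increments of $\kappa^{-2j}x_{2j}$ are then bounded by a geometric series with sum $O(\varepsilon^2)$. So this sequence converges to $x_0+O(\varepsilon^2)$, and

$$\lim_{j\to\infty}\frac{\|x_{2j+1}\|}{\|x_{2j}\|}=\sqrt{\kappa^2+\nu^2}+O(\varepsilon).$$

The iterates converge with root rate $\kappa$, while the left side of (1) can be made as large as we please. The cause is the off-diagonal block of $A$. The components $p_i$ are orthogonal, but the errors at the different levels do not evolve independently.

## 7. Conclusions and future work

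Under Assumption 1, the largest Rayleigh quotient decides local convergence whenever it differs from one. When it is smaller than one, it is the exact root rate for almost all nearby starting points. For nondegenerate $C^3$ problems of constant rank, a change of the step length alone makes all iterates that stay in a compact subset of the domain converge. Another such change gives $2n$-step quadratic convergence at local solutions.

Our global results do not cover degenerate problems, or iterates that approach a point where the required gap in the singular values closes. We have proved avoidance of saddle points for the rule (17), but not for the method of Section 5. It would also be useful to replace (18) by a cheaper computation and to test the step length rules numerically.

## References

1. S. An and D. Lee, *Prioritized inverse kinematics: nonsmoothness, trajectory existence, task convergence, stability*, arXiv:1905.03416.
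2. G. Antonelli, *Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems*, IEEE Trans. Robotics **25** (2009), 985–994.
3. J. Eriksson and M. E. Gulliksson, *Local results for the Gauss-Newton method on constrained rank-deficient nonlinear least squares*, Math. Comp. **73** (2004), 1865–1883.
4. J. Eriksson, P.-Å. Wedin, M. E. Gulliksson, and I. Söderkvist, *Regularization methods for uniformly rank-deficient nonlinear least-squares problems*, J. Optim. Theory Appl. **127** (2005), 1–26.
5. R. Fletcher, *A limited memory steepest descent method*, Math. Program. **135** (2012), 413–436.
6. R. Gu, *Superlinear convergence of cyclic gradient methods with historical Ritz step sizes*, arXiv:2610.32705.
7. M. E. Gulliksson, *KKT-conditions for exactly rank deficient nonlinear least squares with exactly rank deficient nonlinear constraints*, J. Optim. Theory Appl. **100** (1999), 145–160.
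8. M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant manifolds*, Lecture Notes in Math. 583, Springer, 1977.
9. J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, Proc. 29th Conference on Learning Theory, 2016, 1246–1257.
10. A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804.
11. J. M. Ortega and W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, 1970.
12. F. Pes and G. Rodriguez, *A doubly relaxed minimal-norm Gauss-Newton method for underdetermined nonlinear least-squares problems*, Appl. Numer. Math. **171** (2022), 233–248.
13. K. Pfeiffer and A. Kheddar, *Sequential hierarchical least-squares programming for prioritized non-linear optimal control*, arXiv:2302.11891.
14. B. Siciliano and J.-J. E. Slotine, *A general framework for managing multiple tasks in highly redundant robotic systems*, Proc. Fifth International Conference on Advanced Robotics, 1991, 1211–1216.
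15. D. A. Smith, W. F. Ford, and A. Sidi, *Extrapolation methods for vector sequences*, SIAM Rev. **29** (1987), 199–233.
16. X. Wu, R. Ward, and L. Bottou, *WNGrad: learn the learning rate in gradient descent*, arXiv:1803.02865.
17. Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, arXiv:2101.09180.
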